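# Log-determinant aided Bayes-optimal clustering of sparse graphs via modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAGC loss of Bhatia et al. (2024) clusters a graph by combining modularity with the log-determinant of the coarsened Laplacian. We ask what its set of global minimizers looks like, and how much that set knows about the communities. On sparse graphs without features, the two terms fix the numbers of edges within and between clusters, and all partitions with those numbers are exactly tied. Under the symmetric Degree-Corrected Stochastic Block Model (DC-SBM) with bounded average degree, one explicit ratio of the two weights makes a uniformly random minimizer behave like a posterior sample. For every number of communities, a random minimizer then detects the communities whenever any estimator can, and the consensus of the minimizers is asymptotically Bayes-optimal in accuracy, NMI and ARI. For two communities we find the sharp detection threshold over an interval of ratios. It shows that a ratio computed from the degrees alone reaches the Kesten–Stigum threshold.

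## 1 Introduction

Graph clustering is commonly posed as the optimization of a quality function, and modularity is the most widely used one. Guarantees for such functions usually assume that the average degree diverges, so that almost all labels can be recovered. At bounded degree a positive fraction of errors is unavoidable, and the best estimator averages over the posterior distribution. This has led to the view that sparse graphs call for sampling rather than optimization (Decelle et al., 2011; Zhang & Moore, 2014).

Bhatia et al. (2024) add a log-determinant to modularity in order to keep the coarsened graph connected. We show that this term has a second effect. Modularity penalizes cut edges linearly, while the log-determinant rewards them logarithmically. The two balance at a cut size that is set by their weights and the number of edges. Minimizing the loss and breaking ties at random is therefore a form of sampling, in which the ratio of the weights acts as a temperature. We determine what is being sampled.

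**Key Contributions.**

- We characterize the global minimizers as the partitions with prescribed edge counts (Theorem 1).
- At one ratio of the weights, we prove that a random minimizer can replace the ground truth in evaluating any clustering (Theorem 2). This gives Bayes optimality and optimal detection for any number of communities and any bounded degree. It covers disassortative models and the region below the Kesten–Stigum threshold (Corollary 1).
- For two communities, we prove a sharp threshold for mismatched ratios (Theorem 3) and obtain a rule that needs no tuning (Corollary 2).

**Notations.** The graph $G$ has $p$ nodes, $m$ edges, adjacency matrix $A$, degree vector $\mathbf d$ and Laplacian $\Theta=\operatorname{diag}(\mathbf d)-A$. The number $k\ge2$ of clusters is fixed, and $J=\frac1k\mathbf 1_{k\times k}$. We write $|\cdot|$ for the Euclidean or Frobenius norm. Positive constants $c,K$ do not depend on $p$ and may change between lines, and $\asymp$ means equality up to such constants. "Whp" means with probability tending to one.

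## 2 Related Works

**Graph Clustering via Coarsening.** The log-determinant regularizer comes from the coarsening framework of Kumar et al. (2023). Bhatia et al. (2024) combine it with modularity and study consistency at diverging degree, following Bickel & Chen (2009) and Zhao et al. (2012). We do not use that analysis.

**Modularity Maximization.** Good et al. (2010) observe that modularity has many near-optimal partitions, and Bhamidi et al. (2026) prove an overlap gap property for it in block models. Zhang & Moore (2014) propose taking the consensus of a Gibbs measure for modularity. From a non-rigorous stability analysis of belief propagation, they predict a retrieval threshold and recommend a temperature that depends only on the degrees. Theorem 3 and Corollary 2 prove the counterparts of these predictions for the minimizers of the MAGC loss with two communities.

**Thresholds in Sparse Block Models.** For two communities, detection is possible exactly above the Kesten–Stigum threshold (Massoulié, 2014; Mossel et al., 2015; 2018). Gulikers et al. (2017; 2018) extend this to the DC-SBM. With more communities, detection can be possible below that threshold.

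The closest work to Theorem 2 is the typicality sampler of Abbe & Sandon (2016), which draws a balanced partition with approximately the expected cut size; see also Banks et al. (2016). Their analyses give sufficient conditions for detection, and Abbe (2018) notes that the exact threshold calls for finer control of the posterior. We obtain such control for the MAGC minimizers. It yields both the exact threshold and the optimal accuracy, without requiring a formula for either. Block models with prescribed edge counts are studied by Peixoto (2017).

**Proof Techniques.** Comparing a uniform solution with a planted one follows Achlioptas & Coja-Oghlan (2008). Abbe & Sandon (2016) already use small components to count typical partitions. Lemma 2 adapts the pinning argument of Montanari (2008) and Coja-Oghlan et al. (2018), with stars of the graph in place of side information. Lemma 4 builds on the replica coupling of Guerra & Toninelli (2002).

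## 3 Background

### 3.1 The Coarsening and Modularity Loss

Let $C\in\{0,1\}^{p\times k}$ be the one-hot matrix of an assignment $\sigma\in[k]^p$, and let $B=A-\mathbf d\mathbf d^T/2m$. If all nodes have the same features, the feature terms of the MAGC loss vanish at the optimal coarsened features. What remains is
$$
\mathcal L(\sigma)=-\frac{\beta}{2m}\operatorname{tr}(C^TBC)-\gamma\log\det(C^T\Theta C+J),\qquad \beta,\gamma>0, \tag{1}
$$
with value $+\infty$ if the determinant is zero. We parameterize the ratio of the weights by
$$
\theta=1-k\gamma/\beta,\qquad\text{and assume}\quad\theta\in\mathcal I:=\big(-\tfrac1{k-1},\,1\big).
$$

Let $N(\sigma)=(N_{ab})_{a\le b}$ count the edges with end labels $\{a,b\}$. Define
$$
\psi_\theta(a,b)=1+\theta\,(k\mathbb 1\{a=b\}-1),\qquad \pi^\theta_{ab}=(2-\mathbb 1\{a=b\})\,\psi_\theta(a,b)/k^2\quad(a\le b).
$$
Then $\pi^\theta$ is an interior point of a probability simplex of dimension $D=\binom{k+1}2-1$. We also put
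$$
\Psi_\theta(N)=\prod_{a\le b}\psi_\theta(a,b)^{N_{ab}},\qquad I(\theta)=\sum_{a\le b}\pi^\theta_{ab}\log\psi_\theta(a,b).
$$

### 3.2 The Sparse DC-SBM

Fix $d>0$ and $\lambda\in\mathcal I$. The labels $y_i$ are independent and uniform on $[k]$. Given $y$, each pair $ij$ is an edge independently with probability
$$
q_{ij}\,\psi_\lambda(y_i,y_j),\qquad q_{ij}=d\,w_iw_j/p .
$$
The degree parameters $w_i$ are deterministic and take finitely many positive values, each with a positive limiting frequency. (I.i.d. parameters are covered by conditioning.) We assume $\frac1p\sum w_i\to1$, and set $\omega=\lim\frac1p\sum w_i^2$ and $\kappa=d\omega$. The Kesten–Stigum threshold is $\kappa\lambda^2=1$. We write $\mu_G$ for the posterior law of $y$.

### 3.3 Motivation and Problem Formulation

Let $\mathcal M$ be the set of global minimizers of (1) over $[k]^p$, and let $\nu_G$ be the uniform law on $\mathcal M$. Let $\hat\sigma\sim\nu_G$ be independent of $y$ given $G$. We want to compare $\nu_G$ with $\mu_G$ through the metrics used to evaluate clusterings.

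**Definition 1** (Score). The confusion matrix of $\tau,\sigma\in[k]^p$ is $\rho_{ab}=\frac1p\#\{i:\tau_i=a,\ \sigma_i=b\}$. A *score* $F(\tau,\sigma)$ is a continuous function of $\rho$ that is invariant under permutations of its columns.

Accuracy (ACC), maximized over relabelings, is a score. An estimator $\tilde\sigma$ *detects* the communities if $\mathrm{ACC}(\tilde\sigma,y)\ge1/k+c$ whp for some $c>0$.

## 4 Analysis of the Minimizers

**Structure of the Minimizers.** The first result is deterministic.

**Theorem 1.** *For all large $m$ there is a nonempty set $\mathcal T_m$ of nonnegative integer vectors with sum $m$, depending only on $(m,k,\theta)$, with the following properties.*

1. *Every $N\in\mathcal T_m$ satisfies $|N-m\pi^\theta|\le K$, uniformly for $\theta$ in compact subsets of $\mathcal I$.*
2. *If a graph with $m$ edges has an assignment with $N(\sigma)\in\mathcal T_m$, then $\mathcal M=\{\sigma:N(\sigma)\in\mathcal T_m\}$.*

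*Proof.* The matrix $W=C^TAC/2m$ is an invertible linear function of $N/m$. Put $\Theta_W=\operatorname{diag}(W\mathbf 1)-W$. Then $\mathcal L=-\beta\Phi(W)-\gamma(k-1)\log 2m$, where
$$
\Phi(W)=\operatorname{tr}W-|W\mathbf 1|^2+\tfrac{1-\theta}k\log\det(\Theta_W+J).
$$
Regard $\Phi$ as a concave function on all symmetric nonnegative matrices with entry sum one. Let $\mathcal T_m$ be the set of its maximizers among nonnegative integer vectors $N$ with sum $m$. Property 2 is immediate.

Let $x=\operatorname{tr}\Theta_W=1-\operatorname{tr}W$. The determinant is the product of the $k-1$ eigenvalues of $\Theta_W$ on $\mathbf 1^\perp$. By the Cauchy–Schwarz and AM–GM inequalities,
$$
\Phi(W)\le1-x-\tfrac1k+\tfrac{(1-\theta)(k-1)}k\log\tfrac x{k-1}.
$$
For $x>0$, equality holds exactly when the row sums of $W$ are equal and its off-diagonal entries are equal. The right side is maximized only at $x=(1-\theta)(k-1)/k$. Hence $W^*=\psi_\theta/k^2$, which corresponds to $N/m=\pi^\theta$, is the unique maximizer.

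With $Y=\Theta_{W^*}+J$, the second derivative at $W^*$ in a direction $E$ is
$$
-2|E\mathbf 1|^2-\tfrac{1-\theta}k\,\big|Y^{-1/2}\Theta_EY^{-1/2}\big|^2 ,
$$
which is negative unless $E=0$. By concavity, $\Phi(W^*)-\Phi(W)\ge c|W-W^*|^2$ on the whole domain. Rounding $m\pi^\theta$ to an integer vector loses at most $K/m^2$, because $W^*$ is an interior maximum. Property 1 follows. ∎

**Bayes Optimality.** We now match the ratio to the model, taking $\gamma/\beta=(1-\lambda)/k$. Let $\mathbb P_{\rm null}$ be the model with the same $d$ and $w$ but with $\lambda=0$.

**Theorem 2.** *Let $k\ge2$, $d>0$, $\lambda\in\mathcal I$ and $\theta=\lambda$. For a score $F$, put $\bar F(\tau)=\mathbb E[F(\tau,y)\mid G]$. Then*
$$
\mathbb E\max_{\tau\in[k]^p}\mathbb E\Big[\,|F(\tau,\hat\sigma)-\bar F(\tau)|+|F(\tau,y)-\bar F(\tau)|\ \Big|\ G\Big]\longrightarrow0. \tag{2}
$$
*Moreover, up to a factor bounded away from $0$ and $\infty$ in probability, the number of minimizers is*
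$$
k^p\,e^{-mI(\lambda)}\,p^{-D/2}\ \mathbb P(G)/\mathbb P_{\rm null}(G). \tag{3}
$$

Thus any clustering computed from $G$ receives asymptotically the same score against one random minimizer as against the true labels. The proof uses two lemmas, proved in Appendices A and B. A superscript $U$ denotes the marginal on a node set $U$.

**Lemma 1** (Domination). *Let $\theta=\lambda$. For every small $\epsilon>0$ and every $\eta>0$ there is $K$ such that, for large $p$, the following holds with probability at least $1-\eta$. There are a set $U$ of at least $(1-2\epsilon)p$ nodes and a measure $\nu'$ of mass at most $\eta$ such that $\nu_G^U\le K\mu_G^U+\nu'$. The count (3) also holds.*

**Lemma 2** (Concentration). *For every score $F$, $\ \mathbb E\max_\tau\operatorname{Var}_{\sigma\sim\mu_G}F(\tau,\sigma)\to0$.*

*Proof of Theorem 2.* Lemma 2 handles the second term in (2). For the first, let $f=|F(\tau,\cdot)-\bar F(\tau)|$, and let $\tilde f(\sigma_U)$ be the minimum of $f$ over extensions of $\sigma_U$. By uniform continuity, $\tilde f\le f\le\tilde f+\delta(\epsilon)$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. On the event of Lemma 1, for all $\tau$,
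$$
\nu_G(f)\le\delta(\epsilon)+K\mu_G(f)+2\eta\|F\|_\infty .
$$
Let $p\to\infty$ using Lemma 2, and then let $\eta,\epsilon\to0$. ∎

**Corollary 1.** *Let $\theta=\lambda$.*

*(a) For every score $F$, a consensus $\tau^*\in\arg\max_\tau\sum_{\sigma\in\mathcal M}F(\tau,\sigma)$ satisfies $\mathbb EF(\tau^*,y)\ge\sup_{\tilde\sigma}\mathbb EF(\tilde\sigma,y)-o(1)$. The supremum is over all estimators, including those that know $d$, $\lambda$ and $w$.*

*(b) If any estimator detects the communities, then so does $\hat\sigma$.*

*Proof.* (a) The supremum equals $\mathbb E\max_\tau\bar F(\tau)$. By (2), the average of $F(\tau,\cdot)$ over $\mathcal M$ approximates $\bar F(\tau)$ uniformly in $\tau$.

(b) Let $\chi(\sigma)$ be the $p\times p$ matrix with entries $(k\mathbb 1\{\sigma_i=\sigma_j\}-1)/p$. Consider the score
$$
R(\tau,\sigma)=\langle\chi(\tau),\chi(\sigma)\rangle=k^2|\tilde\rho|^2,\qquad\tilde\rho=(I_k-J)\rho(I_k-J).
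$$
If $\sigma$ is balanced, then $\mathrm{ACC}-1/k$ is the largest inner product of $\tilde\rho$ with a permutation matrix. These inner products average to zero, and $\tilde\rho$ lies in the span of the permutation matrices. So the largest one vanishes only if $\tilde\rho=0$. Since $y$ is asymptotically balanced, compactness shows that detection is equivalent to $R(\cdot,y)\ge c$ whp.

Let $\bar\chi=\mathbb E[\chi(y)\mid G]$. By (2), every estimator satisfies
$$
R(\tilde\sigma,y)=\langle\chi(\tilde\sigma),\bar\chi\rangle+o_P(1)\le(k-1)|\bar\chi|+o_P(1).
$$
So if some estimator detects, then $|\bar\chi|\ge c$ whp. Averaging (2) over $\tau\sim\mu_G$ gives $\langle\bar\chi,\chi(\hat\sigma)\rangle=|\bar\chi|^2+o_P(1)$. Hence $R(\hat\sigma,y)=|\bar\chi|^2+o_P(1)$, and $\hat\sigma$ detects. ∎

Applying (2) to $\sum_b(\sum_a\rho_{ab})^2$ shows that $\hat\sigma$ is asymptotically balanced. NMI and ARI are bounded, and they agree with scores up to $o(1)$ when their second argument is nearly balanced. So (2) and Corollary 1(a) hold for them too.

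## 5 Choosing the Weights without Knowing the Model

The ratio in Theorem 2 depends on $\lambda$. We now take $k=2$, with labels $\pm1$, and allow $\theta\ne\lambda$. Write $[f]=\frac1p\sum_iw_if_i$, so that $[\sigma y]$ is the degree-weighted overlap. Without degree correction, $|[\sigma y]|=2\,\mathrm{ACC}-1$.

**Theorem 3.** *Let $k=2$, $\theta\in(-1,1)$ and $\kappa\theta^2\le1$. Allow $\beta,\gamma$ to depend on $G$, with $1-2\gamma/\beta\to\theta$ in probability.*

*(a) If $\kappa\lambda\theta>1$, there is $c>0$ such that whp all but a fraction $e^{-cp}$ of the minimizers satisfy $|[\sigma y]|\ge c$.*

*(b) If $\kappa\lambda\theta\le1$, then for every $\eta>0$ there is $c>0$ such that whp all but a fraction $e^{-cp}$ of the minimizers satisfy $|[\sigma y]|\le\eta$.*

We condition on a labeling $y$ that splits each class of equal $w_i$ evenly up to $o(p)$, as holds whp. By Theorem 1 we can choose $\delta_p\to0$ so slowly that whp
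$$
\mathcal T_m\subset\mathcal N:=\{N\in\mathbb Z^3:|N-\tfrac{dp}2\pi^\theta|\le\delta_pp\}.
$$
Put $M_0=2^pe^{-dpI(\theta)/2}$. The next two lemmas are proved in Appendices C and D.

**Lemma 3** (Upper count). *Uniformly in $b$,*
$$
\mathbb E\,\#\{\sigma:N(\sigma)\in\mathcal N,\ [\sigma y]=b\}\le M_0\exp\Big(p\Big\{\frac{\kappa\lambda\theta-1}{2\omega}\,b^2-cb^4+o(1)\Big\}\Big).
$$

**Lemma 4** (Lower count). *There is $K$ such that, for every small $\epsilon>0$, whp every $N\in\mathcal N$ with sum $m$ satisfies*
$$
\#\{\sigma:N(\sigma)=N\}\ge M_0\exp\Big(p\Big\{\frac{\omega(\kappa\lambda\theta-1)}2\,\epsilon^2-K\epsilon^{21/10}\Big\}\Big).
$$

*Proof of Theorem 3.* By Lemma 4 and Theorem 1, whp $\mathcal M=\{\sigma:N(\sigma)\in\mathcal T_m\}$, and $|\mathcal M|$ obeys the bound of Lemma 4. The overlap takes polynomially many values, so we may sum Lemma 3 over $b$ and apply Markov's inequality.

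In case (a), a small $\epsilon$ gives $|\mathcal M|\ge M_0e^{2c_0p}$ with $c_0>0$. For small $\eta$, whp at most $M_0e^{c_0p}$ minimizers have $|[\sigma y]|\le\eta$.

In case (b), whp at most $M_0e^{-c\eta^4p/2}$ minimizers have $|[\sigma y]|\ge\eta$. A small enough $\epsilon$ gives $|\mathcal M|\ge M_0e^{-c\eta^4p/4}$. ∎

**Corollary 2.** *Let $k=2$, $\lambda>0$ and $\kappa\lambda^2>1$. Set*
$$
\frac\gamma\beta=\frac12\big(1-\hat\kappa^{-1/2}\big),\qquad\hat\kappa=\frac{\sum_i\mathbf d_i(\mathbf d_i-1)}{\sum_i\mathbf d_i}.
$$
*Then $|[\hat\sigma y]|\ge c$ whp. For $\lambda<0$ the same holds with $\gamma/\beta=\frac12(1+\hat\kappa^{-1/2})$.*

*Proof.* We have $\hat\kappa\to\kappa>1$ in probability. Apply Theorem 3(a) with $\theta=\operatorname{sign}(\lambda)\,\kappa^{-1/2}$, for which $\kappa\lambda\theta=\sqrt\kappa\,|\lambda|>1$. ∎

## 6 Discussion

**Role of the Log-Determinant.** In both settings studied here, every minimizer has modularity $\theta(k-1)/k+o(1)$ whp. This value is set by the weights, so it is not evidence of community structure. The evidence lies in how many partitions attain it: by (3), their number is essentially the likelihood ratio against the null model. When $\gamma/\beta>1/k$ the target modularity is negative, which is why the same loss handles disassortative graphs.

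**Limitations.** Our results concern global minimizers over hard assignments, with ties broken uniformly. They give no efficient sampler and do not describe the iterates of the relaxed Q-MAGC algorithm. We treat symmetric models without informative features, since features would generally break the ties. The proofs use isolated nodes and edges, so they do not directly apply if small components are discarded. Theorem 3 is limited to $k=2$, $\kappa\theta^2\le1$ and the degree-weighted overlap.

# Appendix

## A Proof of Lemma 1 (Domination)

We drop the index $\lambda=\theta$ from $\psi,\pi,\Psi$. Choose vectors $\mathbf s(a)\in\mathbb R^{k-1}$ with $\langle\mathbf s(a),\mathbf s(b)\rangle=k\mathbb 1\{a=b\}-1$. They sum to zero. Put
$$
S(\sigma)=p^{-1/2}\sum_iw_i\,\mathbf s(\sigma_i),\qquad\bar m=\frac d{2p}\Big(\sum_iw_i\Big)^2 .
$$
Then $\sum_{i<j}q_{ij}\psi(\sigma_i,\sigma_j)=\bar m+\frac{d\lambda}2|S|^2+O(1)$. So for graphs with $m\le dp$, the joint law of the graph and labels satisfies
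$$
\mathbb P(G,\sigma)\asymp g(G)\,\Psi(N(\sigma))\,e^{-d\lambda|S(\sigma)|^2/2},\qquad g(G):=k^{-p}e^{-\bar m}\prod_{ij\in E(G)}q_{ij}\asymp k^{-p}\,\mathbb P_{\rm null}(G). \tag{4}
$$

**A reservoir of edges.** Let $\ell=2\lfloor\epsilon p/2\rfloor$. Let $\mathcal G$ be the set of graphs with $dp/4\le m\le dp$ and at least $\ell$ isolated edges. The number of isolated edges has mean $\asymp p$ and variance $o(p^2)$, so $G\in\mathcal G$ whp for small $\epsilon$.

For $G\in\mathcal G$, call the lexicographically first $\ell$ isolated edges the *reservoir*, and let $U$ be the set of all other nodes. Split $N=N_U+N_0$ and $S=S_U+S_0$ accordingly. Let $P_0$ give the reservoir edges independent label pairs with law $\psi/k^2$. Summing over extensions $\sigma$ of a fixed $\sigma_U$, we have for every $f$
$$
\sum_\sigma g(G)\Psi(N(\sigma))f(\sigma)=h\,E_0f,\qquad h=h(G,\sigma_U):=g(G)\Psi(N_U)k^{2\ell}.
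$$
Under $P_0$, the vector $N_0$ is multinomial with parameters $(\ell,\pi)$, and $S_0$ is centered with bounded variance. Jensen's inequality and (4) give
$$
\mathbb P(G,\sigma_U)\ge c\,h\,e^{-d|S_U|^2/2}. \tag{5}
$$

Divide the reservoir into two halves. If $|S|\le L$, then one half contributes a vector of norm at least $(|S_U|-L)/2$ to $S_0$. By Hoeffding's inequality, this has probability at most $K\exp(-c(|S_U|-L)_+^2/\epsilon)$, with $c$ independent of $\epsilon$. The edge counts on the other half are independent of that event, and their point probabilities are at most $Kp^{-D/2}$. Take $\epsilon\le c/2d$. Since $|\mathcal T_m|\le K$,
$$
P_0(|S|\le L)\le K_Le^{-d|S_U|^2},\qquad P_0(|S|\le L,\ N\in\mathcal T_m)\le K_L\,p^{-D/2}e^{-d|S_U|^2}. \tag{6}
$$

Define the unnormalized measure
$$
\mathbb Q(G,\sigma)=p^{D/2}g(G)\,\Psi(N(\sigma))\,\mathbb 1\{G\in\mathcal G,\ N(\sigma)\in\mathcal T_m\}.
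$$
On $\mathcal T_m$ we have $\Psi\asymp e^{mI(\lambda)}$. So whenever $\mathbb Q(G)>0$, Theorem 1 gives
$$
\nu_G(\sigma)\asymp\frac{\mathbb Q(G,\sigma)}{\mathbb Q(G)},\qquad\mathbb Q(G)\asymp p^{D/2}k^{-p}e^{mI(\lambda)}\,|\mathcal M|\,\mathbb P_{\rm null}(G). \tag{7}
$$

**Step 1: unbalanced assignments have little $\mathbb Q$-mass.** Fix $\sigma$, and let $x_a$ be the fraction of $\sum_iw_i$ carried by cluster $a$. The sum of $q_{ij}$ over pairs of type $ab$ is at most $\bar m(2-\mathbb 1\{a=b\})x_ax_b$. Hence, for $N\in\mathcal T_m$,
$$
\sum_{G:\,N(\sigma)=N}g(G)\Psi(N)\le k^{-p}\,\mathrm{Poi}(m;\bar m)\,\mathrm{Mult}(N;m,\pi)\prod_a(kx_a)^{v_a}.
$$
Here $\mathrm{Poi}$ and $\mathrm{Mult}$ are the Poisson and multinomial mass functions, and $v_a=2m/k+O(1)$ is the degree sum of cluster $a$.

We have $\prod_akx_a\le\exp(-c\sum_a(x_a-1/k)^2)$ and $|S|^2\asymp p\sum_a(x_a-1/k)^2$. For $m\asymp p$, the last product in the display is therefore at most $Ke^{-c|S|^2}$, and the multinomial factor is at most $Kp^{-D/2}$. Summing over $N$, $m$ and $\sigma$ gives
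$$
\mathbb Q(|S|\ge L)\le Ke^{-cL^2}\qquad(L\ge0). \tag{8}
$$

**Step 2: $\mathbb Q(G)$ is not much smaller than $\mathbb P(G)$.** Under $\mathbb P$, both $S$ and $(N-m\pi)/\sqrt p$ are tight, by Chebyshev's inequality. By (4), Cauchy–Schwarz, (6) and (5),
$$
\mathbb P\big(G,\sigma_U;\ |S|\le L,\ |N_0-\ell\pi|>t\sqrt p\big)\le K_L\,h\,e^{-d|S_U|^2/2}/t\le K_L\,\mathbb P(G,\sigma_U)/t .
$$
So $(N_0-\ell\pi)/\sqrt p$ is tight as well. For large $L_1$, the event
$$
\mathcal E=\{G\in\mathcal G,\ |S|\le L_1,\ |N_U-(m-\ell)\pi|\le L_1\sqrt p\}
$$
therefore has probability at least $1-\eta$.

When $N_U$ satisfies the last condition, the vectors in $\mathcal T_m-N_U$ have sum $\ell$ and lie within $O(\sqrt p)$ of $\ell\pi$. Stirling's formula gives $P_0(N\in\mathcal T_m)\ge cp^{-D/2}$, that is, $\mathbb Q(G,\sigma_U)\ge ch$. By (4), $\mathbb P(G,\sigma_U;\mathcal E)\le Kh$. Summing over such $\sigma_U$ yields $\mathbb Q(G)\ge c\,\mathbb P(G)\,\mathbb P(\mathcal E\mid G)$. By Markov's inequality there is $\delta>0$ such that, with probability at least $1-2\eta$,
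$$
\mathbb Q(G)\ge\delta\,\mathbb P(G). \tag{9}
$$

**Step 3: conclusion.** By (6) and (5),
$$
\mathbb Q(G,\sigma_U;\ |S|\le L)\le K_L\,\mathbb P(G,\sigma_U).
$$
By (8) and Markov's inequality, for large $L$ we have $\mathbb Q(G;\ |S|>L)\le\eta\delta\,\mathbb P(G)$ with probability at least $1-\eta$. Divide both bounds by $\mathbb Q(G)$, and use (9) and (7). This gives $\nu_G^U\le K\mu_G^U+\nu'$, where $\nu'$ has mass at most a constant times $\eta$. That constant comes from (7) and does not depend on $\eta$, so rescaling $\eta$ proves the domination.

Finally, (8) with $L=0$ shows that $\mathbb Q(G)/\mathbb P(G)$ has bounded mean. Together with (9) and (7), this proves (3). ∎

## B Proof of Lemma 2 (Concentration)

If $\lambda=0$, the posterior is uniform and each $\rho_{ab}$ has variance at most $1/p$. Assume $\lambda\ne0$. Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for the mean and covariance under $\mu_G$, and $\operatorname{avg}$ for a uniform average. For a tuple or set $\mathbf i$ of nodes, let $H_{\mathbf i}(\sigma)$ indicate that $\sigma$ is constant on $\mathbf i$. We first show that, for all fixed $r,t\ge1$,
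$$
\mathbb E\operatorname*{avg}_{\mathbf i\in[p]^r,\ \mathbf j\in[p]^t}\operatorname{Cov}(H_{\mathbf i},H_{\mathbf j})^2\to0. \tag{10}
$$

**Adding a star.** Let $v$ be isolated in $G$, and let $R$ be a set of $r$ other nodes. Let $G^{v,R}$ be obtained by joining $v$ to $R$. With $q_{v,R}=\prod_{i\in R}q_{vi}$ and $f_{v,R}(\sigma)=\prod_{i\in R}\psi_\lambda(\sigma_v,\sigma_i)$,
$$
\mathbb P(G^{v,R},\sigma)=(1+O(1/p))\,q_{v,R}\,f_{v,R}(\sigma)\,\mathbb P(G,\sigma).
$$
The triples $(G,v,R)$ correspond bijectively to graphs with a marked node of degree $r$. Let $n_r$ count the nodes of degree $r$, and put $\phi(G)=\operatorname{avg}_{\mathbf j}\langle H_{\mathbf j}\rangle^2\in[0,1]$. Then
$$
\mathbb E[n_r\phi]=\mathbb E\sum_{v,R}q_{v,R}\operatorname*{avg}_{\mathbf j}\frac{\langle H_{\mathbf j}f_{v,R}\rangle^2}{\langle f_{v,R}\rangle}+O(1). \tag{11}
$$
We expand each summand using
$$
\frac{\langle Hf\rangle^2}{\langle f\rangle}=2\langle H\rangle\langle Hf\rangle-\langle H\rangle^2\langle f\rangle+\frac{\operatorname{Cov}(H,f)^2}{\langle f\rangle}.
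$$

With $S$ as in Appendix A, $\sum_iq_{vi}\psi_\lambda(\sigma_v,\sigma_i)=dw_v+o(1)+O(|S|/\sqrt p)$. Therefore
$$
\sum_{v,R}q_{v,R}f_{v,R}=n_r'+o(p)+O(\sqrt p\,|S|),\qquad n_r':=\sum_{v\text{ isolated}}\frac{(dw_v)^r}{r!}.
$$
Since $\mathbb E\langle|S|\rangle=\mathbb E|S(y)|=O(1)$, the first two terms of the expansion contribute $\mathbb E[n_r'\phi]+o(p)$ to (11).

Both $n_r$ and $n_r'$ have mean $\sum_ve^{-dw_v}(dw_v)^r/r!+o(p)$ and variance $o(p^2)$, because the degrees of two given nodes are asymptotically independent Poisson variables. Hence $\mathbb E|n_r-n_r'|=o(p)$, and (11) gives
$$
\mathbb E\sum_{v,R}q_{v,R}\operatorname*{avg}_{\mathbf j}\operatorname{Cov}(H_{\mathbf j},f_{v,R})^2=o(p). \tag{12}
$$

**Averaging over the center.** Given the other labels, the posterior law of an isolated node is uniform up to $O((1+|S|)/\sqrt p)$. A fraction $O(1/p)$ of the tuples $\mathbf j$ contain $v$. So in (12) we may replace $f_{v,R}$ by its average over $\sigma_v$, which is
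$$
\bar f_R=(1-\lambda)^r+\frac1k\sum_{\emptyset\ne R'\subset R}(1-\lambda)^{r-|R'|}(k\lambda)^{|R'|}H_{R'} .
$$
Whp there are at least $cp$ isolated nodes, and $q_{v,R}\ge cp^{-r}$. Hence $\mathbb E\operatorname{avg}_{R,\mathbf j}\operatorname{Cov}(H_{\mathbf j},\bar f_R)^2\to0$. The coefficient of $H_R$ in $\bar f_R$ is nonzero, and tuples with repeated nodes are negligible. So (10) follows by induction on $r$.

**From moments to scores.** For $a_1,\dots,a_r\in[k]$,
$$
\sum_b\prod_{l=1}^r\rho_{a_lb}=\operatorname*{avg}_{\mathbf i\in[p]^r}\mathbb 1\{\tau_{i_l}=a_l\text{ for all }l\}\,H_{\mathbf i}(\sigma).
$$
The posterior variance of this quantity is at most $\operatorname{avg}_{\mathbf i,\mathbf j}|\operatorname{Cov}(H_{\mathbf i},H_{\mathbf j})|$. This bound does not depend on $\tau$, and its mean tends to zero by (10).

These quantities are the mixed moments of the multiset of columns of $\rho$, so they determine $\rho$ up to column permutations. By the Stone–Weierstrass theorem, every score is a uniform limit of polynomials in finitely many of them. Such polynomials are Lipschitz on the bounded range, and the lemma follows. ∎

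## C Proof of Lemma 3 (Upper count)

Fix $\sigma$ with $[\sigma y]=b$, and put $a=[\sigma]$ and $z=a^2+\lambda b^2$. The three edge counts are independent sums of independent Bernoulli variables. Their means are $\frac{dp}8\xi_{++}$, $\frac{dp}8\xi_{--}$ and $\frac{dp}4\xi_{+-}$, where
$$
\xi_{\pm\pm}=1\pm2a+z+o(1),\qquad\xi_{+-}=1-z+o(1).
$$
Such a sum $X$ satisfies the Chernoff bound $\mathbb P(X=n)\le e^{n-\mathbb EX}(\mathbb EX/n)^n$. The $\xi$'s are bounded, so for $N\in\mathcal N$,
$$
\mathbb P(N(\sigma)=N)\le e^{-dpI(\theta)/2+o(p)}\,\Xi^{(1-o(1))dp/2},\qquad\Xi=(\xi_{++}\xi_{--})^{(1+\theta)/4}\,\xi_{+-}^{(1-\theta)/2}.
$$
Since $z\le1+o(1)$, we have $(1+z)^2-4a^2\le(1+z-a^2)^2+o(1)$. Thus $\sqrt{\xi_{++}\xi_{--}}\le1+\lambda b^2+o(1)$. Also $\xi_{+-}\le1-\lambda b^2+o(1)$. The weighted AM–GM inequality gives $\Xi\le1+\lambda\theta b^2+o(1)$.

For bounded $x$ we have $\log\cosh x\le x^2/2-cx^4$. A Chernoff bound with parameter $b/\omega$ then shows that at most $2^p\exp(-p\{b^2/2\omega+cb^4-o(1)\})$ assignments have $[\sigma y]=b$. Multiply the two bounds, use $d=\kappa/\omega$, and sum over the polynomially many $N\in\mathcal N$. ∎

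## D Proof of Lemma 4 (Lower count)

Constants in this section do not depend on $\epsilon$.

We first work with $n=\lfloor dp/2\rfloor$ independent edges $e_1,\dots,e_n$, each equal to $(i,j)\in[p]^2$ with probability proportional to $w_iw_j(1+\lambda y_iy_j)$. By Poisson approximation, this multigraph can be coupled with $G$ so that whp they differ in $o(p)$ edges. For $f\in\{\pm1\}^p$ and $e=(i,j)$, write $f_e=f_if_j$. Uniformly in $f$,
$$
\mathbb E_ef_e=[f]^2+\lambda[fy]^2+o(1). \tag{13}
$$

Partition the nodes into classes by the value of $(w_i,y_i)$. Let $\Sigma$ be the set of assignments whose mean on each class is $\epsilon w_iy_i$, with a fixed rounding. On $\Sigma$ we have $[\sigma]=o(1)$ and $[\sigma y]=\epsilon\omega+o(1)$, and
$$
|\Sigma|=2^p\exp\big(-p\{\omega\epsilon^2/2+O(\epsilon^4)+o(1)\}\big). \tag{14}
$$
Put $\zeta=\lambda\theta\omega^2\epsilon^2$, so that $\theta\,\mathbb E_e\sigma_e=\zeta+o(1)$ on $\Sigma$. Define
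$$
Z_j=\frac{e^{-j\zeta}}{|\Sigma|}\sum_{\sigma\in\Sigma}\prod_{l\le j}(1+\theta\sigma_{e_l}),
$$
and let $\langle\cdot\rangle$ be the corresponding Gibbs average. Each edge changes $\log Z_j$ by a bounded amount, so $\log Z_j-\mathbb E\log Z_j=o(p)$ whp. Steps 1 and 2 prove that whp
$$
Z_n\ge\exp(-K\epsilon^{11/5}p). \tag{15}
$$

Every subsequence has a further subsequence along which $-\frac1p\mathbb E\log Z_{\lfloor sn\rfloor}$ converges uniformly on $[0,1]$ to a Lipschitz function $\Delta(s)$. Here $\Delta(0)=0$, and $\Delta\ge0$ by Jensen's inequality. It suffices to show that $\Delta(1)\le K\epsilon^{11/5}$.

**Step 1: overlaps are controlled by $\Delta$.** Fix $s$, put $j=\lfloor sn\rfloor$, and take $r\le4$ assignments $\sigma^1,\dots,\sigma^r\in\Sigma$. For $T\subset[r]$ with $|T|\ge2$, let $\sigma_i^T=\prod_{l\in T}\sigma_i^l$ and
$$
u_T=\frac1p\sum_i\sigma_i^T\,\mathbf w_i\in\mathbb R^2,\qquad\mathbf w_i=\omega^{-1/2}w_i\,(1,y_i).
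$$
The vector $u=(u_T)_T$ is bounded and takes polynomially many values. Also, $\frac1p\sum_i\mathbf w_i\mathbf w_i^\top$ tends to the identity. Expanding $\prod_l(1+\theta\sigma_e^l)$ and using (13) and $\kappa\theta^2\le1$, we get
$$
e^{-rj\zeta}\Big(\mathbb E_e\prod_{l\le r}(1+\theta\sigma^l_e)\Big)^j\le e^{p\,\mathcal H(u)+o(p)},\qquad\mathcal H(u):=\frac s2\sum_T|\theta|^{|T|-2}|u_T|^2. \tag{16}
$$

We claim that if the $\sigma^l$ are independent and uniform on $\Sigma$, then each value $u$ has probability at most $e^{-p\mathcal J(u)+o(p)}$, where $\mathcal J$ is any of
$$
\mathcal J_T(u)=\tfrac12|u_T|^2+c|u_T|^4-K\epsilon^2|u_T|,\qquad\mathcal J_*(u)=\tfrac12|u|^2-K(\epsilon^2|u|+\epsilon|u|^2+|u|^3).
$$
At a polynomial cost, we may make all spins independent with means $\epsilon w_iy_i$. We then apply the Chernoff bound with parameter $u_T$ or $u$. For $\mathcal J_T$, use
$$
\log\mathbb Ee^{x\sigma_i^T}\le x^2/2-cx^4+K\epsilon^2|x|\qquad\text{for bounded }x.
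$$
For $\mathcal J_*$, put $X_i=\sum_T(u_T\cdot\mathbf w_i)\sigma_i^T$. Then $\log\mathbb Ee^{X_i}\le\mathbb EX_i+\frac12\mathbb EX_i^2+K|u|^3$, with $\mathbb EX_i\le K\epsilon^2|u|$ and $\mathbb EX_i^2\le\sum_T(u_T\cdot\mathbf w_i)^2+K\epsilon|u|^2$. This proves the claim.

By the claim and (16), $\mathbb E[Z_j^r\langle\mathbb 1\{\mathcal J-\mathcal H>t\}\rangle]\le e^{-pt+o(p)}$ for every $t$. Whp $Z_j\ge e^{-p\Delta(s)-o(p)}$. So $r$ independent Gibbs samples satisfy, whp,
$$
\mathcal J(u)\le\mathcal H(u)+r\Delta(s)+o(1). \tag{17}
$$

Suppose that $\Delta=\Delta(s)\le\epsilon^2$ and $s<1$. Take four samples and let $v=\max_{|T|=2}|u_T|$. The following bounds hold whp, up to $o(1)$.

Applying (17) with $\mathcal J_T$ to each pair gives $\frac{1-s}2v^2+cv^4\le2\Delta+K\epsilon^2v$. Hence
$$
v^2\le K\epsilon,\qquad v^2\le\frac{5\Delta}{1-s}+\frac{K\epsilon^4}{(1-s)^2}. \tag{18}
$$
Applying it to each triple $T$ gives $\frac{1-|\theta|}2|u_T|^2\le3\Delta+\frac32v^2+K\epsilon^2|u_T|$. The same argument for all four samples bounds $u_{1234}$ in terms of the pairs and triples. Together,
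$$
|u|^2\le K(v^2+\Delta+\epsilon^4)\le K\epsilon .
$$
Finally, (17) with $\mathcal J_*$ gives $\frac{1-\theta^2}2|u_{1234}|^2\le4\Delta+K(\epsilon^2|u|+\sqrt\epsilon\,|u|^2)$. So for any fixed $\alpha>0$ and all small $\epsilon$,
$$
|u_{1234}|^2\le\alpha v^2+K_\alpha(\Delta+\epsilon^4). \tag{19}
$$

**Step 2: $\Delta$ is controlled by the overlaps.** Let $x_e=\langle\sigma_e\rangle$ for a fresh edge $e$. Since $\theta\,\mathbb E_ex_e=\zeta+o(1)$,
$$
\mathbb E\log Z_j-\mathbb E\log Z_{j+1}=\mathbb E[\theta x_e-\log(1+\theta x_e)]+o(1).
$$
For any $\alpha>0$, the integrand is at most $(\theta^2/2+\alpha)x_e^2+K_\alpha x_e^4$. By (13),
$$
\mathbb E_ex_e^2\le\omega\langle|u_{12}|^2\rangle+o(1),\qquad\mathbb E_ex_e^4\le\omega\langle|u_{1234}|^2\rangle+o(1).
$$
Since $\kappa\theta^2\le1$, the increment multiplied by $n/p$ is at most $\mathbb E\langle0.27|u_{12}|^2+K|u_{1234}|^2\rangle+o(1)$. By (19), this is at most $0.3\,\mathbb E\langle v^2\rangle+K(\Delta+\epsilon^4)+o(1)$.

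Sum over $j$, and use (18) and Fatou's lemma for bounded sequences. Almost everywhere on any interval $[0,s_0]$ on which $\Delta\le\epsilon^2$, we obtain
$$
\Delta'\le\frac{3\Delta}{2(1-s)}+K\Delta+\frac{K\epsilon^4}{(1-s)^2}\qquad\text{and}\qquad\Delta'\le K\epsilon .
$$
By the first inequality, $(1-s)^{3/2}e^{-Ks}\Delta(s)$ has derivative at most $K\epsilon^4(1-s)^{-1/2}$. Hence $\Delta(s)\le K\epsilon^4(1-s)^{-3/2}$. Use this up to $s=1-\epsilon^{6/5}$, and the second inequality afterwards. This gives $\Delta\le K\epsilon^{11/5}$ on $[0,s_0]$. For small $\epsilon$ the bound is strictly below $\epsilon^2$, so by continuity we may take $s_0=1$. This proves (15).

**Step 3: locating the edge counts.** Let $\ell$ now be the number of all isolated edges, and let $N_0(\sigma)$ be the edge counts on them. For $\sigma\in\Sigma$, let $P_\sigma$ be the law in which each edge is tilted by $1+\theta\sigma_e$. For any events $\mathcal B_\sigma$, the assignments for which $\mathcal B_\sigma$ occurs contribute at most $e^{o(p)}\max_\sigma P_\sigma(\mathcal B_\sigma)$ to $Z_n$ in expectation.

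Under $P_\sigma$, an edge has end labels $(a,b)$ with probability proportional to $(1+\theta ab)(1+\lambda\omega^2\epsilon^2ab)+o(1)$. Node $i$ has expected degree $dw_i+O(\epsilon)$, and $\sigma$ splits each class evenly up to a fraction $O(\epsilon)$. Consequently
$$
E_\sigma N=n\pi^\theta+O(\epsilon^2p),\qquad E_\sigma N_0=n\,[e^{-dw}]^2\,\pi^\theta+O(\epsilon p).
$$
Changing one edge changes $N$ and $N_0$ by $O(1)$. A deviation of $K_1\epsilon^{11/10}p$ from either mean thus has $P_\sigma$-probability at most $K\exp(-cK_1^2\epsilon^{11/5}p)$.

Take $K_1$ large, and use (15) and Markov's inequality. Whp $\ell\asymp p$, and at least half of $Z_n$ comes from assignments with
$$
|N-n\pi^\theta|\le K\epsilon^{11/10}p,\qquad|N_0-\ell\pi^\theta|\le K\epsilon p. \tag{20}
$$
Passing to $G$ changes the counts by $o(p)$ and the weights by a factor $e^{o(p)}$. So whp, in $G$,
$$
\sum_{\sigma\text{ satisfying (20)}}\Psi_\theta(N(\sigma))\ge|\Sigma|\,e^{n\zeta}\exp(-K\epsilon^{11/5}p). \tag{21}
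$$

**Step 4: reaching the target exactly.** Let $N^*\in\mathcal N$ have sum $m$, and let $U$ be the set of nodes outside isolated edges. Group the assignments in (21) by the pair $(\sigma_U,N_0)$. The total weight of all assignments with a given pair is
$$
\Psi_\theta(N_U)\,4^\ell\,\mathrm{Mult}(N_0;\ell,\pi^\theta).
$$
Replace $N_0$ by $N_0'=N^*-N_U$, which also has sum $\ell$. By (20), both vectors lie within $K\epsilon p$ of $\ell\pi^\theta$, and $|N_0'-N_0|\le K\epsilon^{11/10}p$.

Within distance $O(\epsilon)$ of $\pi^\theta$, the relative entropy with respect to $\pi^\theta$ has gradient $O(\epsilon)$ along the simplex. By Stirling's formula, the replacement therefore loses at most a factor $\exp(K\epsilon^{21/10}p)$. Each $\sigma_U$ occurs in polynomially many groups, so
$$
\Psi_\theta(N^*)\,\#\{\sigma:N(\sigma)=N^*\}\ge|\Sigma|\,e^{n\zeta}\exp(-K\epsilon^{21/10}p).
$$
Finally, $\Psi_\theta(N^*)=e^{dpI(\theta)/2+o(p)}$ and $n\zeta=\frac p2\kappa\lambda\theta\omega\epsilon^2+O(1)$. Substituting these and (14) proves the lemma. ∎
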